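\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ph}{\widehat{\mathbb P}}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\x}{\bm x}
\newcommand{\xb}{\bar{\bm x}}
\newcommand{\bxi}{\bm\xi}
\newcommand{\hxi}{\widehat{\bm\xi}}
\newcommand{\tX}{\tilde X}
\newcommand{\CVaR}{\mathrm{CVaR}_{1-\varepsilon}}
\newcommand{\VaR}{\mathrm{VaR}}

\title{On the Difference-of-Convex Reformulation of Wasserstein
Distributionally Robust Chance Constrained Programs:\\ A Quantile-Free Proof}
\author{Claude}
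\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wang, Jiang, and Shen that a Wasserstein
distributionally robust chance constrained program (DRCCP) can be written with
one difference-of-convex (DC) constraint. Their proof rests on the quantile
representation of conditional value-at-risk (CVaR) and on the comonotonic
additivity of value-at-risk. We prove the theorem in the same generality from
the definition of CVaR and the inequality $(u+v)_+\le u_++v_+$. The proof takes
a few lines and invokes no earlier result. As complements, we verify the
underlying CVaR form of the DRCCP directly and shorten the convergence proof of
the associated algorithm.
\par\medskip
\noindent\textbf{Keywords:} Chance Constraints, Wasserstein Ambiguity,
Difference of Convex Functions, CVaR
\end{abstract}

\section{Introduction}

A distributionally robust chance constrained program (DRCCP) asks for the
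cheapest decision that is safe with high probability under every distribution
in a given family. For a risk level $\varepsilon\in(0,1)$, it reads
\begin{equation}\label{eq:drccp}
\min_{\x\in\X}\Big\{\bm c^\top\x\colon
\inf_{\PP\in\mathcal P}\PP\{\bxi\colon g(\x,\bxi)\le0\}\ge1-\varepsilon\Big\}.
\end{equation}
Here $\mathcal P$ consists of the distributions $\PP$ on $\R^m$ with
$W(\PP,\Ph)\le\theta$. The radius $\theta$ is positive, the reference
distribution $\Ph$ has a finite first moment, and
\[
W(\PP,\Ph)=\inf\Big\{\int\|\bxi-\bxi'\|_p\,\mathbb Q(d\bxi,d\bxi')\colon
\mathbb Q\text{ is a coupling of $\PP$ and $\Ph$}\Big\}
\]
for some $p\in[1,\infty]$. The dual norm is written $\|\cdot\|_{p^*}$.

We adopt the setting of \citet{wang2026}. Thus $\X\subseteq\R^n$ is a nonempty
compact convex set, and
$g(\x,\bxi)=\max_{i\in[I]}\{\bm a_i(\x)^\top\bxi-b_i(\x)\}$ with $\bm a_i$ and
$b_i$ affine. At each $\x\in\X$, the norms $\|\bm a_i(\x)\|_{p^*}$ have a
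common value, and if this value is zero, then every $b_i(\x)$ is nonnegative.
As in that paper, the conditional value-at-risk (CVaR) of an integrable random
variable $\tX$ is defined by the formula of \citet{ru2002}:
\begin{equation}\label{eq:cvar}
\CVaR(\tX):=\min_{\beta\in\R}F(\tX,\beta),\qquad
F(\tX,\beta):=\beta+\varepsilon^{-1}\E[(\tX-\beta)_+].
\end{equation}
We call $\beta$ the threshold. The minimum exists because $F(\tX,\cdot)$ is
continuous and tends to $+\infty$ in both directions.

With $\hxi\sim\Ph$, DRCCP~\eqref{eq:drccp} has the known deterministic form
\citep{xie2021,chen2024}
\begin{equation}\label{eq:det}
v^*=\min_{\x\in\X}\Big\{\bm c^\top\x\colon
\theta\varepsilon^{-1}\|\bm a_1(\x)\|_{p^*}
+\CVaR\Big[-\min_{i\in[I]}\big(b_i(\x)-\bm a_i(\x)^\top\hxi\big)_+\Big]\le0\Big\}.
\end{equation}
The main theorem of \citet[Theorem~1]{wang2026} rewrites the constraint function
in \eqref{eq:det} as a difference of convex (DC) functions. Their sequential
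convex approximation (SCA) algorithm is built on this form. Our purpose is to
give a simpler proof of that theorem.

\subsection{Literature Review}\label{sec:lit}

The theorem reduces to the identity
\begin{equation}\label{eq:split}
\CVaR(\tX)=\CVaR(\tX_+)+\CVaR(\tX_-),
\end{equation}
where $\tX_+=\max\{\tX,0\}$ and $\tX_-=\min\{\tX,0\}$. This is a special case
of the classical comonotonic additivity of CVaR
\citep[see, e.g.,][]{tasche2002}, so quoting that property would only move the
work elsewhere. We know of three earlier routes from \eqref{eq:cvar} to
\eqref{eq:split}.

The first is taken by \citet{wang2026}. They use the theorem of
\citet{acerbi2002} that \eqref{eq:cvar} equals
$\varepsilon^{-1}\int_{1-\varepsilon}^1\VaR_u(\tX)\,du$, where the
value-at-risk $\VaR_u$ is the $u$-quantile. They then apply the comonotonic
additivity of VaR \citep{denneberg1994,dhaene2002}. The latter can be replaced
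by the easier fact that quantiles commute with truncation. The integral formula
is still needed, and its usual proof identifies the minimizer in
\eqref{eq:cvar} and then applies the quantile transform.

The second route evaluates \eqref{eq:cvar} at its minimizer.
\citet{shen2025} compute $\CVaR(\tX_-)$ in this way, with one case for each
sign of $\VaR_{1-\varepsilon}(\tX)$. A matching computation for $\tX_+$ then
gives \eqref{eq:split}. The third route writes CVaR as a maximum of
expectations \citep[see][for a proof and its history]{herdegen2023} and
constructs one maximizing density that serves $\tX$, $\tX_+$, and $\tX_-$.

Our argument borrows two known ideas. One is the derivation of subadditivity
from \eqref{eq:cvar} \citep{pflug2000,embrechts2015}. The other is that the
excess of a comonotonic sum over a threshold splits exactly into the excesses
of its terms over suitable thresholds. This is the decomposition of
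\citet{jamshidian1989} in option pricing, and of \citet{kaas2002} and
\citet{dhaene2002} for stop-loss premiums. What we add is the observation that,
for $\tX_+$ and $\tX_-$, the thresholds are explicit and the two ideas together
already prove the theorem.

\subsection{Motivation}

Each of the three routes solves the minimization in \eqref{eq:cvar}, or its
dual, before comparing the values. The next example suggests that this effort
is unnecessary.

\begin{example}
Let $\varepsilon=1/2$, and let $\tX$ take the values $(-3,-1,4)$ with equal
probabilities. Its excesses over the threshold $s=-1$ are $(0,0,5)$. They are
the sum of the excesses $(0,0,4)$ of $\tX_+$ over $s_+=0$ and the excesses
$(0,0,1)$ of $\tX_-$ over $s_-=-1$. Hence
\[
F(\tX,s)=F(\tX_+,s_+)+F(\tX_-,s_-),
\]
which here reads $7/3=8/3-1/3$. The threshold $s=2$ is not optimal, yet the
same equation holds there and reads $10/3=10/3+0$. \hfill$\diamond$
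\end{example}

In fact, the objective in \eqref{eq:cvar} splits at every threshold, so we never
need to know which threshold is optimal.

\subsection{Summary of Contributions}

\begin{itemize}
\item[(i)] We prove Theorem~1 of \citet{wang2026} for every reference
distribution with a finite first moment, using only \eqref{eq:cvar} and one
inequality between real numbers. The proof needs no quantiles, no duality, and
no description of the optimal threshold.
\item[(ii)] We give short proofs of two neighboring results, neither of which
is used in (i). The first is the equivalence of \eqref{eq:drccp} and
\eqref{eq:det}. The second is the convergence of the SCA algorithm to critical
points.
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:main} contains the entire proof
of the main theorem. Section~\ref{sec:cons} states the two results in (ii),
which are proved in Appendices~\ref{app:transport} and~\ref{app:sca}.

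\medskip
\noindent\textbf{Notation.} Vectors are bold, and $[I]=\{1,\dots,I\}$. We set
$t_+=\max\{t,0\}$ and $t_-=\min\{t,0\}$. With this sign convention, both maps
are nondecreasing and $t=t_++t_-$. Expectations and CVaR of functions of $\hxi$
are taken under $\Ph$. The symbols $\mathbb I$, $\partial$, and $\N_\X$ stand
for an indicator, the convex subdifferential, and the normal cone of $\X$. A
minimum over the empty set is $+\infty$.

\section{A Direct Proof of the DC Reformulation and Its Consequences}

Define
\begin{align*}
g_1(\x)&:=\theta\varepsilon^{-1}\|\bm a_1(\x)\|_{p^*}
+\CVaR\Big[\max_{i\in[I]}\big\{\bm a_i(\x)^\top\hxi-b_i(\x)\big\}\Big],\\
g_2(\x)&:=\CVaR\Big[\max_{i\in[I]}\big(\bm a_i(\x)^\top\hxi-b_i(\x)\big)_+\Big].
\end{align*}
The DC reformulation of \citet{wang2026} is
\begin{equation}\label{eq:dc}
v^*(\mathrm{DC})=\min_{\x\in\X}\big\{\bm c^\top\x\colon g_1(\x)\le g_2(\x)\big\}.
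\end{equation}

\subsection{Equivalence of the DC Reformulation and the DRCCP}\label{sec:main}

Our only tool is that, for real numbers $u$ and $v$,
\begin{equation}\label{eq:tool}
(u+v)_+\le u_++v_+,\qquad\text{with equality if $u,v\ge0$ or $u,v\le0$.}
\end{equation}

\begin{lemma}\label{lem:split}
Identity \eqref{eq:split} holds for every integrable random variable $\tX$.
\end{lemma}

\begin{proof}
For $\beta,\gamma\in\R$, apply \eqref{eq:tool} to $u=\tX_+-\beta$ and
$v=\tX_--\gamma$ and take expectations:
\[
F(\tX,\beta+\gamma)\le F(\tX_+,\beta)+F(\tX_-,\gamma).
\]
Minimizing over $\beta$ and $\gamma$ gives ``$\le$'' in \eqref{eq:split}.
Now take $(\beta,\gamma)=(s_+,s_-)$ with $s\in\R$. Then $u,v\ge0$ where
$\tX\ge s$, and $u,v\le0$ where $\tX\le s$. So equality holds, and
\[
F(\tX,s)=F(\tX_+,s_+)+F(\tX_-,s_-)\ge\CVaR(\tX_+)+\CVaR(\tX_-).
\]
Minimizing over $s$ gives ``$\ge$''.
\end{proof}

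\begin{theorem}[{\citealp[Theorem~1]{wang2026}}]\label{thm:main}
Problems \eqref{eq:det} and \eqref{eq:dc} have the same feasible region. In
particular, $v^*(\mathrm{DC})=v^*$.
\end{theorem}

\begin{proof}
Fix $\x$. Put $\tilde Y_i=\bm a_i(\x)^\top\hxi-b_i(\x)$ and
$\tX=\max_i\tilde Y_i$, which is integrable because $\hxi$ is. Nondecreasing
maps commute with finite maxima, so
\[
\max_i(\tilde Y_i)_+=\tX_+,\qquad
-\min_i(-\tilde Y_i)_+=\max_i(\tilde Y_i)_-=\tX_-.
\]
By Lemma~\ref{lem:split},
$g_1(\x)-g_2(\x)=\theta\varepsilon^{-1}\|\bm a_1(\x)\|_{p^*}+\CVaR(\tX_-)$,
which is the constraint function of \eqref{eq:det}.
\end{proof}

Three remarks describe the scope of this proof.
\begin{itemize}
\item[(i)] The two constraint functions agree at every $\x\in\R^n$. The theorem
therefore holds for an arbitrary set $\X$, and $\Ph$ may be discrete,
continuous, or mixed.
\item[(ii)] The convexity of $g_1$ and $g_2$ also comes straight from
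\eqref{eq:cvar}. Both $F(g(\x,\hxi),\beta)$ and $F(g(\x,\hxi)_+,\beta)$ are
jointly convex in $(\x,\beta)$, and minimizing over $\beta$ preserves
convexity. The norm term is convex as well. Hence $g_1$ and $g_2$ are finite
convex functions on $\R^n$.
\item[(iii)] Let $f,h\colon\R\to\R$ be nondecreasing with $f(t)+h(t)=t$. Both
are then $1$-Lipschitz, so $f(\tX)$ and $h(\tX)$ are integrable. With the
thresholds $(f(s),h(s))$, the same proof gives
$\CVaR(\tX)=\CVaR(f(\tX))+\CVaR(h(\tX))$.
\end{itemize}

\subsection{The Original Chance Constraint and the SCA Algorithm}\label{sec:cons}

\citet{wang2026} take the passage from \eqref{eq:drccp} to \eqref{eq:det} from
the literature. For empirical $\Ph$, \citet{xie2021} derives it from strong
duality, and \citet{chen2024} derive it from a description of the worst-case
distribution. We prove it directly, so that no step between \eqref{eq:drccp}
and \eqref{eq:dc} rests on a citation.

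\begin{proposition}\label{prop:transport}
Problems \eqref{eq:drccp} and \eqref{eq:det} have the same feasible region.
\end{proposition}

By Theorem~\ref{thm:main}, this region is
$\Omega:=\{\x\in\X\colon g_1(\x)\le g_2(\x)\}$. The SCA algorithm starts at
$\x^{(0)}\in\Omega$. At iteration $k$, it picks any
$\bm s^{(k)}\in\partial g_2(\x^{(k)})$, forms the linearization
$\ell_k(\x):=g_2(\x^{(k)})+(\bm s^{(k)})^\top(\x-\x^{(k)})$, and takes
\begin{equation}\label{eq:sca}
\x^{(k+1)}\in\operatorname*{arg\,min}_{\x\in\X}
\{\bm c^\top\x\colon g_1(\x)\le\ell_k(\x)\}.
\end{equation}
A point $\xb\in\Omega$ is \emph{critical} if some $\lambda\ge0$ satisfies
\[
\bm 0\in\bm c+\lambda\big(\partial g_1(\xb)-\partial g_2(\xb)\big)+\N_\X(\xb),
\qquad\lambda[g_1(\xb)-g_2(\xb)]=0.
\]
We use the constraint qualification of \citet{wang2026}.

\begin{assumption}\label{ass:cq}
No $\x\in\X$ satisfies both $g_1(\x)=g_2(\x)$ and
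$\bm 0\in\partial g_1(\x)-\partial g_2(\x)+\N_\X(\x)$.
\end{assumption}

\begin{proposition}[{\citealp[Proposition~1]{wang2026}}]\label{prop:sca}
The iterates \eqref{eq:sca} lie in $\Omega$, and their costs are nonincreasing
and convergent. Under Assumption~\ref{ass:cq}, all their cluster points are
critical.
\end{proposition}

The original proof first establishes Slater's condition for all linearized
problems. The proof in Appendix~\ref{app:sca} does without that lemma.

\appendix

\section{The Deterministic Form of the DRCCP}\label{app:transport}

Step~1 below is the usual weak duality estimate. Step~2 adapts the greedy
transport described by \citet{chen2024}, who attribute it to Blanchet and
Murthy and to Gao and Kleywegt.

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
Fix $\x\in\X$ and drop it from the notation. If $\|\bm a_1\|_{p^*}=0$, then $g$
is a nonpositive constant and both constraints hold. Otherwise, divide every
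$\bm a_i$ and $b_i$ by $\|\bm a_1\|_{p^*}$. This changes neither constraint, as
one sees by rescaling $\beta$ in \eqref{eq:cvar}. We may thus assume that
$\|\bm a_i\|_{p^*}=1$ for all $i$.

Let $U=\{\bxi\colon g(\bxi)>0\}$ and $d(\bxi)=(-g(\bxi))_+$. The function $d$ is
$1$-Lipschitz for $\|\cdot\|_p$ and vanishes on $U$, and $\tilde D=d(\hxi)$ is
integrable. The constraint in \eqref{eq:drccp} says that $\PP(U)\le\varepsilon$
for all $\PP\in\mathcal P$. Setting $\beta=-t$ in \eqref{eq:cvar}, we see that
the constraint in \eqref{eq:det} says that
\begin{equation}\label{eq:t}
\theta+\E[(t-\tilde D)_+]\le\varepsilon t\quad\text{for some }t\in\R.
\end{equation}

\noindent\textbf{Step 1.} Suppose that \eqref{eq:t} holds. Then $t>0$, since
$\theta>0$. For all $\bxi$ and $\bxi'$,
\[
t\,\mathbb I(\bxi\in U)\le(t-d(\bxi))_+\le(t-d(\bxi'))_++\|\bxi-\bxi'\|_p.
\]
Given $\PP\in\mathcal P$, integrate against a coupling of $\PP$ and $\Ph$ and
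take the infimum over couplings. This gives
$t\,\PP(U)\le\E[(t-\tilde D)_+]+\theta\le\varepsilon t$, so
$\PP(U)\le\varepsilon$.

\medskip
\noindent\textbf{Step 2.} Suppose that \eqref{eq:t} fails. Choose $t$ with
$\Ph\{\tilde D<t\}\le\varepsilon\le\Ph\{\tilde D\le t\}$. Let $\tilde w$ be $1$
on $\{\tilde D<t\}$ and $0$ on $\{\tilde D>t\}$. On $\{\tilde D=t\}$, let it be
a constant in $[0,1]$ chosen so that $\E[\tilde w]=\varepsilon$. Since
$(t-\tilde D)\tilde w=(t-\tilde D)_+$, we have
\[
\E[\tilde D\tilde w]=\varepsilon t-\E[(t-\tilde D)_+]<\theta.
\]
Pick $\bm u_i$ with $\|\bm u_i\|_p=\bm a_i^\top\bm u_i=1$, and let $i(\bxi)$ be
the first index attaining the maximum in $g(\bxi)$. For $\delta\in(0,1)$, the
Borel map $T(\bxi)=\bxi+(d(\bxi)+\delta)\bm u_{i(\bxi)}$ takes values in $U$,
because $g(T(\bxi))\ge g(\bxi)+d(\bxi)+\delta\ge\delta$.

Move $\hxi$ to $T(\hxi)$ with conditional probability
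$\tilde w+\delta(1-\tilde w)$, and leave it in place otherwise. The resulting
distribution $\PP$ satisfies
$\PP(U)\ge\varepsilon+\delta(1-\varepsilon)>\varepsilon$ and
\[
W(\PP,\Ph)\le\E\big[(\tilde D+\delta)(\tilde w+\delta(1-\tilde w))\big]
\le\E[\tilde D\tilde w]+\delta(\E[\tilde D]+1).
\]
For small $\delta$, the right-hand side is less than $\theta$. Then
$\PP\in\mathcal P$, and the constraint in \eqref{eq:drccp} fails.
\end{proof}

\section{Convergence of the SCA Algorithm}\label{app:sca}

We use three standard facts about finite convex functions on $\R^n$.
\begin{itemize}
\item[(a)] Their subgradients are bounded on compact sets
\citep[Theorem~24.7]{rockafellar1970}.
\item[(b)] If $\xb$ minimizes such a function $H$ over $\X$, then
$\bm 0\in\partial H(\xb)+\N_\X(\xb)$ \citep[Theorem~27.4]{rockafellar1970}.
\item[(c)] The subdifferential of a finite maximum of such functions is the
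convex hull of the subdifferentials of those that attain the maximum
\citep[Chapter~D]{hul2001}.
\end{itemize}
The function $H$ below is the improvement function familiar from bundle methods
\citep{sagastizabal2005,ackooij2021}.

\begin{proof}[Proof of Proposition~\ref{prop:sca}]
We have $\ell_k\le g_2$, with equality at $\x^{(k)}$. If $\x^{(k)}\in\Omega$,
the compact feasible set of \eqref{eq:sca} therefore contains $\x^{(k)}$ and
lies in $\Omega$. By induction, all iterates exist and lie in $\Omega$, and
their costs are nonincreasing. The costs converge because $\X$ is compact.

Let $\xb$ be a cluster point. Then $\xb\in\Omega$, and
$\bm c^\top\x^{(k)}\ge\bm c^\top\xb$ for all $k$. By (a), we have
$(\x^{(k)},\bm s^{(k)})\to(\xb,\bar{\bm s})$ along a subsequence. Along it,
$\ell_k$ converges pointwise to $\ell(\x)=g_2(\xb)+\bar{\bm s}^\top(\x-\xb)$.
Thus $\ell\le g_2$, that is, $\bar{\bm s}\in\partial g_2(\xb)$.

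Any $\x\in\X$ with $g_1(\x)<\ell(\x)$ is feasible in \eqref{eq:sca} for some
$k$, so $\bm c^\top\x\ge\bm c^\top\x^{(k+1)}\ge\bm c^\top\xb$. Hence
\[
H(\x):=\max\{\bm c^\top(\x-\xb),\ g_1(\x)-\ell(\x)\}\ge0=H(\xb)
\qquad\text{for all }\x\in\X.
\]
By (b) and (c), some $\mu\in[0,1]$ satisfies
\[
\bm 0\in\mu\bm c+(1-\mu)(\partial g_1(\xb)-\bar{\bm s})+\N_\X(\xb),\qquad
(1-\mu)[g_1(\xb)-g_2(\xb)]=0.
\]
Assumption~\ref{ass:cq} excludes $\mu=0$. Dividing by $\mu$ shows that $\xb$ is
critical, with $\lambda=(1-\mu)/\mu$.
\end{proof}

\end{document}
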